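# The Price of Choosing a Heuristic in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guess and Check turns any heuristic for answering adaptive statistical queries into valid confidence intervals, which are narrow when the heuristic suits the analyst. We determine the cost of not knowing which heuristic that is. Given $m$ arbitrary heuristics that each use $n$ samples, we construct one mechanism with $\sqrt m\cdot\mathrm{poly}(n,\log k,\log m)$ samples that is valid for every analyst asking $k$ queries. On every class of query strategies, it nearly matches the best distribution-free accuracy among the $m$ heuristics. The exponent $1/2$ is optimal: there are $m$ classes that each need $O(\log m)$ samples and together need $\Omega(\sqrt m)$. In particular, no mechanism is close to optimal on every class. The upper bound rests on a structure theorem: at polynomial cost, every heuristic can be rewritten to use only differential privacy and fresh samples that it makes public.

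## 1 Introduction

When a dataset is reused, later questions depend on earlier answers, and classical confidence intervals lose their coverage. The worst-case cost is now understood. Answering $k$ adaptive statistical queries to accuracy $\tau$ takes $\tilde\Theta(\sqrt k/\tau+1/\tau^2)$ samples (Steinke and Ullman, 2015; Gribelyuk et al., 2026). Many query strategies are far more benign, and a suitable heuristic can answer them with exponentially fewer samples.

Rogers et al. (2020) showed how to benefit from this without trusting the heuristic. Their *Guess and Check* framework tests each proposed answer on a holdout set. Coverage then holds for all analysts, while the widths depend on the quality of the guesses. In their experiments the choice of guess mechanism changes the number of answerable queries by almost two orders of magnitude, and each mechanism is tuned to a known query strategy. A curator must make this choice without knowing the strategy. Can one mechanism do about as well as the best of many?

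Selecting among $m$ candidates usually costs $\log m$ in statistics. Here there is an obstacle: *a heuristic may fail only after its answers are released*. The empirical mean, for example, looks perfect for as long as the analyst never sees it. Deploying a bad heuristic can also ruin the sample that a good one needs. The evident remedy is to give each heuristic its own sample, at a cost linear in $m$.

**Contributions.** We show that the correct exponent of $m$ is $1/2$.

First, a logarithmic price is impossible (Theorem 2.1). We exhibit $m$ classes of analysts, each answerable with $O(\log m)$ samples, such that any mechanism serving all of them needs $\Omega(\sqrt m)$.

Our main result is a matching upper bound (Theorem 3.3). Any $m$ heuristics can share a dataset of size $\sqrt m\cdot\mathrm{poly}(n,\log k,\log m)$. The resulting intervals are valid for all analysts, and their widths adapt to the best heuristic. The heuristics need not be stable, noisy or compressible, and the mechanism need not know which analysts they suit.

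To prove this we give a normal form for heuristics (Theorem 3.2). Each can be converted into one that is differentially private except for a few fresh batches of public data. The conversion preserves accuracy on all classes of query strategies at once. Thus, up to polynomial factors, sample splitting and privacy together achieve every distribution-free guarantee on such a class.

These are statements about sample size. The polynomials are large, and the conversion is not computationally efficient.

**Related Work.** Privacy implies generalization under adaptivity (Dwork et al., 2015a; Bassily et al., 2016). Checking guesses on a holdout goes back to Dwork et al. (2015b); see also Feldman and Steinke (2017). Those results make the *check* cheap, whereas our concern is the data consumed by the *guesses*. Particular benign settings are studied by Zrnic and Hardt (2019), Mania et al. (2019), Nikolov and Tang (2026), and Huh (2026).

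Liu and Talwar (2019) select among candidates that are already private and non-interactive. Generalization alone does not compose (Nissim et al., 2018). Steinke and Ullman (2015) note that privacy costs little for unrestricted queries, and ask about more restricted settings. Cummings et al. (2016) and Bun et al. (2023) make a one-shot algorithm private when its output law barely depends on its sample. Our heuristics are interactive and may reveal their entire sample.

We borrow several ideas. Hiding a sample among decoys follows Steinke and Zakynthinou (2020), and comparing it with a posterior replica follows Mossel et al. (2022). Revealing coordinates for a random number of rounds is the pinning idea of Montanari (2008) and Raghavendra and Tan (2012). Blanc (2023) obtains adaptive validity from subsampling when outputs are short. Our private aggregation is related to Tsfadia et al. (2022). The lower bound combines the encrypted queries of Hardt and Ullman (2014), a hybrid chain in the style of Boneh and Shaw (1998), and interactive fingerprinting codes.

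### 1.1 Preliminaries

Data are drawn i.i.d. from a distribution $\mathcal D$ on a finite universe $\mathcal X$. None of our upper bounds depends on $|\mathcal X|$. An analyst, who may know $\mathcal D$, adaptively asks at most $k$ queries $\phi_t:\mathcal X\to[0,1]$. We write $\phi(\mathcal D)$ and $\phi(X)$ for population and sample means.

**Definition 1.1 (Simultaneous coverage; Rogers et al., 2020).** A mechanism returning pairs $(a_t,\tau_t)$ has *simultaneous coverage* $1-\eta$ if, for every $\mathcal D$ and every analyst, with probability at least $1-\eta$ we have $|a_t-\phi_t(\mathcal D)|\le\tau_t$ for all $t$.

A *heuristic* is any interactive randomized algorithm that holds a sample and returns point estimates.

**Definition 1.2 (Workloads).** A *workload* $\mathcal W$ is any set of query sequences of length $k$. An analyst is *confined* to $\mathcal W$ if, whatever it is told, its queries form a prefix of a member of $\mathcal W$. A heuristic *$(\tau,\beta)$-handles* $\mathcal W$ if, for every $\mathcal D$ and every confined analyst, all its answers are within $\tau$ of the population values with probability at least $1-\beta$.

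For example, the sequences that a given analysis program can generate form a workload. Further background appears in Appendix A.

## 2 No heuristic is best for every workload

In our hard instance, each query carries $m$ approximate descriptions of itself. Workload $j$ promises that description $j$ splits the population into two slowly changing groups, each almost unanimous about its value. Reporting these common values leaks almost nothing.

A mechanism that does not know $j$ must still rely on some description. The analyst finds out which one, secretly withdraws one of its values from part of the population, and watches whether the mechanism keeps using that value. This extracts one symbol of a fingerprinting code at the cost of one of the $m$ promises. The proof is in Appendix B.1.

**Theorem 2.1.** *Fix $\tau\in(0,1)$. For all large $m$ there are a finite universe and workloads $\mathcal W_1,\dots,\mathcal W_m$ of length $k=m^9$ such that:*

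1. *each $\mathcal W_j$ is $(\tau,1/m)$-handled by a heuristic with $O_\tau(\log m)$ samples;*
2. *any heuristic that $(1/3,1/2)$-handles every $\mathcal W_j$ uses $\Omega(\sqrt m)$ samples.*

## 3 Guess and Check with many heuristics

Two ways of using data are easy to share. Private algorithms compose at a square-root rate, and one public batch can serve any number of algorithms that are waiting for it. We first reduce every heuristic to these two.

### 3.1 A normal form

**Definition 3.1.** A *split-private* heuristic with parameter $\delta$ holds a private sample. It may abort, and before answering a query it may request a fresh batch of data, which is also shown to the analyst. For arbitrary queries and batches, its outputs, including requests and aborts, must be $(1,\delta)$-differentially private in the private sample.

Batches are needed here. A fixed list of $k$ one-way marginals takes $O(\log k)$ samples without privacy and $\tilde\Omega(\sqrt k)$ with it (Bun et al., 2014).

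The conversion has four steps.

1. We hide the heuristic's sample among decoys and ring an alarm when its answers single out a point. Publishing that point is harmless, because the heuristic must also work on small populations, where the analyst could identify the point unaided.
2. We show that the answers given before an alarm can be generated from a large pool of data while barely depending on the pool.
3. The time of an alarm may itself identify a point. We therefore answer as if no alarm had rung until its accumulated probability is constant. We then use a public batch to reconstruct what the heuristic would have done.
4. We turn near-independence of the pool into differential privacy.

The proof is in Appendix B.2.

**Theorem 3.2.** *Let $H$ be a heuristic with $n$ samples, and let $\gamma,\eta,\delta\in(0,1/2)$. There is a split-private heuristic $H^*$ with parameter $\delta$ whose private sample size, batch size and number of batches are all at most $\mathrm{poly}(n,1/\gamma,1/\eta,\log k,\log(1/\delta))$, with the following property.*

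*If $H$ $(\tau,\beta)$-handles a workload $\mathcal W$, then for every $\mathcal D$ and every analyst confined to $\mathcal W$, with probability at least $1-3\beta-\eta$, $H^*$ does not abort and all its answers have error at most $\tau+\gamma$. The construction does not depend on $\mathcal W$, $\tau$ or $\beta$.*

### 3.2 The mechanism

We deploy the converted heuristics one at a time, and draw a batch only when all remaining candidates need one.

> **Algorithm 1.** Split the data into a guess set $X_g$, a holdout $X_h$ and a reserve. Give each $H_j^*$, as its private sample, an independent random tuple of distinct entries of $X_g$. Run the checker of Fact A.2 on $X_h$. Set $\rho\leftarrow\gamma$ and $I\leftarrow[m]$. For each query, repeat until an interval is output:
>
> 1. If $I$ is empty, set $\rho\leftarrow\rho+\gamma$ and $I\leftarrow[m]$. If $\rho\ge1$, output $(1/2,1/2)$.
> 2. If all $H_j^*$ with $j\in I$ are waiting, give them one common batch from the reserve.
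> 3. Pick $j\in I$ that is not waiting, and feed $H_j^*$ its unanswered queries in order. If it requests a batch, return to step 1.
> 4. If it has aborted, or the checker rejects its guess $a$ for the current query at tolerance $\rho$, remove $j$ from $I$. Otherwise output $(a,\rho+\gamma)$.

Appendix B.3 proves the following guarantee, after rescaling $\gamma$ and $\eta$ by constants.

**Theorem 3.3.** *Let $H_1,\dots,H_m$ be heuristics with $n$ samples each, and let $\gamma,\eta\in(0,1/2)$. With*
$$\sqrt m\cdot\mathrm{poly}(n,1/\gamma,1/\eta,\log k,\log m)$$
*samples, Algorithm 1 has simultaneous coverage $1-\eta$. Moreover, if the analyst is confined to a workload that some $H_j$ $(\tau,\beta)$-handles, then with probability at least $1-3\beta-\eta$ every width is at most $\tau+\gamma$.*

By Theorem 2.1, $\sqrt m$ cannot be replaced by $m^c$ for any $c<1/2$.

## 4 Conclusion

Competing with $m$ arbitrary heuristics costs $\sqrt m$, up to factors polynomial in their sample size and in $\log(km)$. We have not determined the best dependence on $n$, and it would be interesting to know whether $\tilde O(n\sqrt m)$ samples suffice. Our proof also uses the fact that a heuristic handles its workload on every distribution. It does not cover heuristics that rely on assumptions about the data.

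## A Additional Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A.1 Results from prior work

An interactive algorithm is $(\varepsilon,\delta)$-differentially private (DP) if, for every strategy of the other party, the laws $P,P'$ of that party's view on datasets differing in one entry satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. This implies $\mathrm{TV}(P,P')\le\varepsilon+\delta$.

**Fact A.1 (Dwork and Roth, 2014, §3.6).** AboveThreshold reads up to $k'$ adaptively chosen statistics of sensitivity $s$, and fires at the first that it judges to exceed a threshold. It is $\varepsilon$-DP. Except with probability $\delta$, all its comparisons are correct up to $O(s\log(k'/\delta)/\varepsilon)$.

**Fact A.2 (Checker; sparse vector with the transfer theorem of Bassily et al., 2016).** There is a checker with $\sqrt F\,\mathrm{poly}(1/\gamma,\log(k'/\eta))$ samples that processes up to $k'$ adaptive triples $(\phi,a,\rho)$, until it has rejected $F$ of them. With probability $1-\eta$, it accepts whenever $|a-\phi(\mathcal D)|\le\rho$ and rejects whenever $|a-\phi(\mathcal D)|>\rho+\gamma$.

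**Fact A.3.** A $(1,\delta)$-DP algorithm run on $h$ random distinct entries out of $M$ is $(2h/M,\delta)$-DP (Balle et al., 2018). For $\varepsilon\le m^{-1/2}$, any interleaving of $m$ interactive $(\varepsilon,\delta)$-DP algorithms with independent coins is $(C\varepsilon\sqrt{m\log(1/\delta)},(m+1)\delta)$-DP (Lyu, 2022; Vadhan and Zhang, 2023).

**Fact A.4 (Steinke and Ullman, 2015, Theorem 2.2).** For large $s$ there is an interactive code for $8s$ users with at most $Cs^2$ steps. In each step it chooses a column in $\{0,1\}^{8s}$, receives a bit, and accuses some users. Suppose the bits come from a party who sees only the entries of the not yet accused members of a fixed set of $s$ users. Then with probability at least $0.9$, at most $2s$ users are accused and some bit differs from every entry of its column.

### A.2 Hellinger distance

Let $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $\mathrm{TV}\le d$. The next lemma is a variant of Hellinger subadditivity (Jayram, 2009).

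**Lemma A.5.** *Let $P,Q$ be laws on bounded-length sequences over a finite alphabet, with one-step laws $P_t,Q_t$ specified at every prefix. Let $\Delta=\sum_t d^2(P_t,Q_t)$. Then*
$$c\,\mathbb E_P\min(1,\Delta)\le d^2(P,Q)\le C\,\mathbb E_P\min(1,\Delta).$$

*Proof.* Let $f=1-\prod_t(1-d^2(P_t,Q_t)/2)$, so $\frac13\min(1,\Delta)\le f\le\min(1,\Delta)$. Let $G$ have one-step laws proportional to $\sqrt{P_tQ_t}$, chosen arbitrarily where this vanishes identically. Then $\sqrt{PQ}=(1-f)G$, so $d^2:=d^2(P,Q)=2\mathbb E_Gf$. From $P\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2$ we get $\mathbb E_Pf\le2d^2$.

For the other direction, cut each path just before the step at which the running product would reach $1/2$ or less. Every resulting leaf $v$ has $G(v)\le2\sqrt{P(v)Q(v)}$, and $F=\min(1,2f)$ is a function of the leaf. By Cauchy–Schwarz,
$$d^2\le4\sum_v\sqrt{P(v)Q(v)}\,F(v)\le4\mathbb E_PF+4d\sqrt{\mathbb E_PF}.$$
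Hence $d^2\le C\mathbb E_PF$. ∎

### A.3 A soft threshold

For $r\ge1$ let $g(x)=\sin^2\vartheta(x)$, where $\vartheta(x)=\frac\pi2\min(1,e^{r(x-1/2)})$. Then $g(x)=1$ for $x\ge1/2$, and $g(x)\le\zeta:=3e^{-r/2}$ for $x\le1/4$. The function $\log\vartheta$ is $r$-Lipschitz, and $g$ is within constant factors of $\vartheta^2$. So for $r|x-x'|\le1$,
$$|g(x)-g(x')|\le Cr|x-x'|\,g(x),\qquad d^2\big(\mathrm{Ber}(g(x)),\mathrm{Ber}(g(x'))\big)\le Cr^2(x-x')^2g(x).\tag{1}$$

## B Proofs

### B.1 Proof of Theorem 2.1

**The workloads.** Let $q=\lceil100/\tau\rceil$ and $\gamma=1/q$. A *label* is a pair (type, value) in $\Sigma=\{0,1\}\times\{0,\gamma,\dots,1\}$. Each query $\phi_t$ has a support $A_t$ and gives every $x\in A_t$ labels $(b_{j,t}(x),v_{j,t}(x))$ for $j\in[m]$. Outside $A_t$ the query is zero. On $A_t$, its distance from the nearest multiple of $\gamma$ lies in $(0,\gamma/2)$ and encodes the labels. Thus the query determines its support and labels.

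The workload $\mathcal W_j$ consists of the sequences that satisfy, for all $t$:

- **(W1)** $|\phi_t-v_{j,t}|\le2\gamma$ on $A_t$.
- **(W2)** $A_{t+1}\subseteq A_t$, and $b_{j,t+1}\ge b_{j,t}$ on $A_{t+1}$.
- **(W3)** Points of $A_{t+1}$ with the same $b_{j,t}$ have the same $v_{j,t}$.

**Part 1.** Consider only label $j$. Let $\hat\mu_{b,t}$ be the fraction of the sample that lies in $A_t$ and has type $b$, and let $\hat v_{b,t}$ be the most common value among those points. Let $\hat e_t$ be the fraction that lies in $A_t$ and disagrees with the most common value of its type.

The heuristic stores two numbers $\tilde\mu_0,\tilde\mu_1$. Round $t$ is *special* if $t=1$, if $\hat e_t>\gamma$, or if $|\hat\mu_{b,t}-\tilde\mu_b|>2\gamma$ for some $b$. In a special round it stores the $\hat\mu_{b,t}$ and answers the empirical mean, all rounded to multiples of $\gamma$. In other rounds it answers
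$$\sum_{b:\ \tilde\mu_b>7\gamma}\tilde\mu_b\,\hat v_{b,t}.$$
By (W1), every answer is within $21\gamma$ of the empirical mean.

By (W3), at least an $\hat e_t$ fraction of the sample leaves the support after round $t$. By (W2), each sequence $(\hat\mu_{b,t})_t$ has total variation at most $2$. So there are $O(q)$ special rounds. Their times, stored numbers and answers have $(kq)^{O(q)}$ possible descriptions.

Fix the analyst's coins. For each description, simulate the interaction using the *population's* most common values in the non-special rounds. The simulated queries do not depend on the sample. With $O_q(\log m)$ samples, except with probability $1/m$, all their empirical means and label frequencies are accurate to within $\gamma$.

On this event the real run equals the simulation of its own description, by induction on the round. Indeed, in a non-special round with $\tilde\mu_b>7\gamma$, the label $(b,\hat v_{b,t})$ has empirical mass above $4\gamma$, and every other label of type $b$ has mass at most $\gamma$. So $\hat v_{b,t}$ is also the population's most common value. All errors are therefore at most $22\gamma\le\tau$.

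**Part 2.** Take $s=\lfloor c\sqrt m\rfloor$ so that the code of Fact A.4 has at most $m/10$ steps. Consider any heuristic with at most $s$ samples. Identify $\Sigma$ with a cyclic group and let $\mathcal X=[8s]\times(\Sigma^m)^k$. Give each user $i\in[8s]$ a uniform pad $p_i\in(\Sigma^m)^k$, and let $\mathcal D$ be uniform on the points $(i,p_i)$.

*Queries.* The analyst keeps a set of *live* indices, initially $[m]$, and types $b_{ij}$, initially $0$. Call each pair $(j,b)\in[m]\times\{0,1\}$ a *stream*. In each round the analyst chooses a vector $u$ of values, one for each stream, all within $\gamma$ of each other.

User $i$'s message has $j$th component $(b_{ij},u_{j,b_{ij}})$ if $j$ is live and $i$ is unaccused, and $(0,0)$ otherwise. Its ciphertext $c_{i,t}$ is the message plus $p_{i,t}$. An arbitrary point $(i,p)$ gets the labels $c_{i,t}-p_t$.

Starting from $A_0=\mathcal X$, a point of $A_{t-1}$ stays in $A_t$ if:

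- its user is unaccused;
- its current values at live indices are within $\gamma$ of each other;
- for $t>1$ and each live $j$, its type has not decreased and its previous label had the form $(b,u_{j,b})$ for the previous round's $u$.

On $A_t$, the query is the smallest value at a live index, perturbed within $[0,1]$ to encode the labels.

Types will only increase, so (W1)–(W3) hold for each $j$ while it is live. The points $(i,p_i)$ of unaccused users stay in the support. Each query is determined by the ciphertexts, earlier vectors $u$, accusations and live sets. Ciphertexts of users outside the sample are uniform from the heuristic's viewpoint.

*Trials.* Let $M=2mq$. Let $u^{(0)},\dots,u^{(M)}$ go from all zeros to all ones, raising the coordinates cyclically by $\gamma$. A *trial* has $m^5$ rounds. In each, draw $e\in[M]$ and $\xi\in\{0,1\}$ uniformly, and use $u^{(e-1+\xi)}$. Let $y$ indicate that the answer exceeds $3/8$. Add $(2\xi-1)y$ to the score of the stream raised at step $e$. The trial *names* a stream with the highest score in that trial.

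A stream is *hidden* if no sampled user is sent its value. Its score is then a martingale, because when step $e$ raises that stream, the heuristic's view is independent of $\xi$.

If at most $2s$ users are accused, a $1/3$-accurate answer has $y=0$ at $u^{(0)}$ and $y=1$ at $u^{(M)}$. When $y$ is overwritten by these values at the two ends, telescoping shows that the total score has conditional drift exactly $1/(2M)$ per round. By Azuma's inequality, except with probability $e^{-\Omega_\tau(m)}$, this total is at least $m^5/(4M)$ and every hidden score is below $m^5/(8Mm)$. Outside this event, a trial with accurate answers and at most $2s$ accused users names a stream that is not hidden.

*Phases.* Each step of the code is a phase of $m^3$ trials, one of which is selected uniformly. At the start of a phase all types at live indices are $0$.

Suppose the selected trial names $(j,0)$ with $j$ live. Right after that trial, set $(b_{ij})_i$ to the code's column. At the end of the phase, give the code the bit $0$ if $(j,0)$ was named again, and $1$ otherwise. Then remove $j$ from the live set and apply the accusations. If the selected trial names any other stream, that stream is hidden; in this case change no types and give the code $0$.

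A party seeing only the column entries of unaccused sampled users can simulate all of this, using uniform ciphertexts for users outside the sample. So Fact A.4 applies.

If a column is all ones, $(j,0)$ becomes hidden, and the bit $0$ requires a hidden stream to be named. If it is all zeros, the trials run independently of which one was selected. At most $2m$ trials are the last to name their stream, so the bit is $1$ with probability at most $2/m^2$. Summing over phases and trials, the heuristic errs by more than $1/3$ with probability at least $0.9-o(1)$.

Finally, choose $j^*$ uniformly, and ask only zero queries once $j^*$ is removed or the code ends. This analyst is confined to $\mathcal W_{j^*}$. Since $j^*$ is removed with probability at most $0.1$, the heuristic errs with probability at least $0.8-o(1)$. Fixing $j^*$ and the pads by averaging completes the proof. ∎

### B.2 Proof of Theorem 3.2

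We obtain error $\tau+O(\gamma)$ and failure probability $3\beta+O(\eta)$, which suffices after rescaling. Let $H$ shuffle its sample and round its answers to a $\gamma$-grid in $[0,1]$. This costs $\gamma$ in accuracy. Now $H$ is described by the conditional law of its next answer given its sample and history, and this law is symmetric in the sample. Collections of points are indexed, so equal values count as different points.

Set
$$R=\lceil n/\eta\rceil,\quad U=\lceil nR/\eta\rceil,\quad T=R(U+1),\quad r=C\ln(kT/\eta),$$
$$b=\lceil n^2/\eta+n/\gamma+\gamma^{-2}\ln(2k/\eta)\rceil,\quad K=\lceil nb(Tr/\eta)^2\rceil,$$
with $r$ large enough that $\zeta T(k+1)\le\eta$. We may assume $\delta\le(\eta/R)^2$. Let $J$ be as in Lemma B.3 for $k'=O(k\log(2/\gamma))$. Choose $N$ so that
$$\sigma:=r^2(K+n)^{3/2}/\sqrt N\le\eta^2/(JR^2).$$
All these parameters are bounded by a polynomial of the stated form.

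#### Step 1: Publishing exposed points

In a *monitored run*, $H$ holds $S\sim\mathcal D^n$. Some points of $S$ become *pinned*, meaning that they are announced. The other $n'$ points are *free*. The *record* lists the queries, the answers of $H$, and the results of the tests defined below.

We maintain a symmetric function $L(s)$, the likelihood of the record if the free points were $s$. Initially $L\equiv1$, and each answer multiplies $L$ by its conditional probability. For a collection $Y$, let
$$\Lambda(Y)=\sum_{s\subseteq Y,\ |s|=n'}L(s).$$
A *replica from $Y$* is a subset $s$ drawn with probability $L(s)/\Lambda(Y)$. The *exposure* $x(Y)$ is the maximum, over points of $Y$, of the probability that the point belongs to the replica.

A *test* draws decoys $G\sim\mathcal D^K$ and lets $Y$ consist of $G$ and the free points. At its start and after each answer, an alarm rings with probability $g(x(Y))$. During the test, only answers update $L$. On an alarm, we draw a replica from $Y$, pin the free points it contains, and end the test. A test may also be called off before it rings.

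When a test ends, we announce $G$, the alarm time if any, and the new pins. We multiply $L$ by the probability of that outcome given $s$ and $G$, and fix the newly pinned arguments.

The run is controlled by a *driver*, who knows $\mathcal D$ and sees all answers, alarms and announcements. The driver chooses the queries, starts tests and calls them off. By Bayes' rule, between tests the free points have conditional law proportional to $L\cdot\mathcal D^{n'}$. During a test, given $Y$ and the driver's view, they are distributed as a replica from $Y$, because the alarms depend only on $Y$ and that view. Note that $L$ can be computed from the record without knowing $\mathcal D$.

**Lemma B.1.** *Suppose the driver runs at most $T$ tests. The expected number of alarms is at most $16n+1$. If the driver is confined to $\mathcal W$, then with probability $1-\beta-O(\eta)$ all answers of $H$ have error at most $\tau+3\gamma$.*

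*Proof.* At an alarm with exposure at least $1/4$, the free points and the new replica are independent replicas from $Y$. They intersect with probability at least $1/16$. At most $n$ points are ever pinned, so the expected number of such alarms is at most $16n$. Other alarms contribute at most $\zeta T(k+1)\le1$.

For accuracy, draw an independent $B_0\sim\mathcal D^b$, and let $B=S\cup B_0$, listed in random order. By Hoeffding's inequality, except with probability $\eta$, every query has $|\phi(B)-\phi(\mathcal D)|\le2\gamma$.

Consider a modified run in which each test uses, in place of $Y$, the collection $Y^+$ of the decoys and all unpinned points of $B$. It pins the points of $B$ in its replica. It updates $L$ by the same formulas, and stops if they become undefined. An analyst who knows $B$ and $\mathcal D$ can carry out these tests without knowing $S$. Given $B$, the law of $S$ is within total variation $n^2/b\le\eta$ of an i.i.d. sample from the uniform distribution on $B$. Since $H$ handles $\mathcal W$ on that distribution, with probability $1-\beta-\eta$ all answers in the modified run are within $\tau+\gamma$ of $\phi(B)$.

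It remains to couple the two runs. While they agree, $Y^+=Y\cup B_0$. Consider one test in the original run. Let $t$ count its answers, and put
$$\xi_t=\Lambda_t(Y\cup B_0)/\Lambda_t(Y)-1\ge0.$$
Given $Y$, $B_0$ and the driver's view, the next answer has probability $\Lambda_{t+1}(Y)/\Lambda_t(Y)$. Hence $\xi_t$ is a supermartingale. The density of $Y$ relative to $\mathcal D^{K+n'}$ is proportional to $\Lambda_0$, so
$$\mathbb E\xi_0\le\binom{K+n'+b}{n'}\Big/\binom{K+n'}{n'}-1\le2nb/K.$$

Put $u=\sqrt{nb/K}\le\eta/(Tr)$. By Ville's inequality, $\sup_t\xi_t\le u$ except with probability $2u$. While $\xi_t\le u$, the two replica laws are within total variation $u$, so the exposures differ by at most $u$. By (1), the alarms can be coupled to disagree with probability at most $Cru\,\mathbb E\sum_tg(x_t(Y))\le Cru$. The replicas can be coupled with failure probability $u$. Over $T$ tests the total is $O(\eta)$. ∎

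#### Step 2: The process without alarms

Fix a record between tests. Let $\chi$ be the conditional probability that a new test rings at its start, and put $\ell=K+n'$. Let $Z$ be a *pool* of $N$ points. After $t$ further answers, give each $\ell$-subset $Y\subseteq Z$ the weight
$$w_t(Y)=\Lambda_t(Y)\prod_{u=0}^t\big(1-g(x_u(Y))\big),\qquad\text{and let } V_t=\sum_Yw_t(Y).$$
Given the next query, write $V_{t+1}(a)$ for the total weight if the answer is $a$. Define
$$\kappa_{t+1}=1-\sum_aV_{t+1}(a)/V_t,\qquad\Gamma_t=\sum_{u=1}^t\kappa_u,\qquad s_t=\prod_{u=1}^t(1-\kappa_u).$$
Thus $\kappa_{t+1}$ is the probability of an alarm after the next answer, when $Y$ is drawn in proportion to $w_t$.

The *quiet process* $Q_Z$ responds to query $t+1$ with STOP with probability $g(\Gamma_{t+1})$. Otherwise it answers $a$ with probability proportional to $V_{t+1}(a)$. Where these formulas are undefined we use fixed defaults. Whenever the process has given $t$ answers, we have $\Gamma_t<1/2$ and hence $s_t\ge1/2$.

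For $Z\sim\mathcal D^N$ let $\omega(Z)=V_0/\mathbb EV_0$. Against a fixed analyst, $Q_Z$ also denotes the law of the outputs.

**Lemma B.2.** *If $\chi\le1/2$, then for every deterministic analyst and independent $Z,Z'\sim\mathcal D^N$,*
$$\mathbb E(\sqrt{\omega(Z)}-1)^2\le C\sigma\qquad\text{and}\qquad\mathbb E\,d^2(Q_Z,Q_{Z'})\le C\sigma.$$

*Proof.* Fix $Z$ with $V_0>0$ and run $Q_Z$. Define the share of a point by $\pi_t(z)=\sum_{Y\ni z}w_t(Y)/V_t$, and let $\pi^*$ be the largest share during the run. Let $\kappa_{t+1}(z)\in[0,\pi_t(z)]$ be the contribution to $\kappa_{t+1}$ of the sets containing $z$. Then $\sum_z\pi_t(z)=\ell$ and $\sum_z\kappa_t(z)=\ell\kappa_t$. Given that the next query is answered, $\pi_{t+1}(z)$ has conditional mean
$$\tilde\pi_t(z)=\frac{\pi_t(z)-\kappa_{t+1}(z)}{1-\kappa_{t+1}}.\tag{2}$$
All supermartingales below are set to zero after STOP.

*Shares are small.* If $w_t(Y)>0$, then $x_t(Y)<1/2$, so $\Lambda_t(Y)\le2\Lambda_t(Y-z)$ for each $z\in Y$. Let $\bar V_t=\sum_Y\Lambda_t(Y)=\binom{N-n'}K\Lambda_t(Z)$. Counting subsets gives
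$$\pi_t(z)\le\frac2{V_t}\binom{N-n'-1}{K-1}\Lambda_t(Z)\le\frac{2\ell}N\cdot\frac{\bar V_t}{V_t}.$$
The process $s_t\bar V_t/V_t$ is a supermartingale. So $\Pr[\pi^*>v\mid Z]\le4\ell\bar V_0/(NvV_0)$. Also $\mathbb E\bar V_0/\mathbb EV_0=1/(1-\chi)\le2$. Taking $v=\sqrt{\ell/N}$ and averaging over $Z$,
$$\mathbb E[\omega\pi^*]\le v+8\ell/(Nv)=9\sqrt{\ell/N}.\tag{3}$$

*Deleting a point.* For fixed $Z$ we claim that
$$\sum_zd^2(Q_Z,Q_{Z-z})\le Cr^2\ell\,\mathbb E\pi^*.\tag{4}$$
We apply Lemma A.5, counting the STOP decision and the answer as separate steps. It suffices to bound $\sum_z\mathbb E\min(1,\Delta_z)$, where $\Delta_z$ is the sum of squared one-step distances. There are three contributions.

(a) Call $z$ *heavy* if its share ever exceeds $1/8$. We charge $1$ for each heavy point. By (2), $s_t\pi_t(z)$ is a supermartingale. Apply Ville's inequality to each point, starting from the first time any share exceeds $1/8$. The expected number of heavy points is at most $16\ell\Pr[\pi^*>1/8]\le128\ell\,\mathbb E\pi^*$.

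(b) Deleting $z$ multiplies the probability of an answer by $(1-\pi_{t+1}(z))/(1-\tilde\pi_t(z))$. If $\pi_t(z)\le1/8$, then $\tilde\pi_t(z)\le1/4$. Bounding $d^2$ by the chi-squared divergence, this step contributes at most twice the conditional variance of $\pi_{t+1}(z)$. By (2), $\pi_t(z)^2-\tilde\pi_t(z)^2\le2\pi_t(z)\kappa_{t+1}(z)$. So, summing over answered queries, the variances have expected total
$$\mathbb E\sum_t\big(\|\pi_{t+1}\|_2^2-\|\tilde\pi_t\|_2^2\big)\le\mathbb E\Big[\ell\pi^*+2\ell\pi^*\sum_t\kappa_{t+1}\Big]\le2\ell\,\mathbb E\pi^*.$$

(c) Deleting $z$ changes $\kappa_{t+1}$ to $(\kappa_{t+1}-\kappa_{t+1}(z))/(1-\pi_t(z))$. If $\pi_t(z)\le1/8$, the change is at most $2\alpha_t(z)$, where
$$\alpha_t(z)=\kappa_{t+1}(z)+\pi_t(z)\kappa_{t+1}.$$
Let $A_z=\sum_t\alpha_t(z)$, summed over all queries received. The final value of $\Gamma$ is at most $3/2$, so $\sum_zA_z\le3\ell$.

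If $2rA_z>1$, we charge $1\le4r^2A_z^2$. Otherwise, by (1), each STOP decision contributes at most $Cr^2$ times its stopping probability times the square of the current partial sum of $A_z$. That partial sum is known before the decision. So the expected contribution is at most $Cr^2\mathbb EA_z^2$.

By (2), $s_t\pi_t(z)$ decreases in conditional expectation by at least $s_t\kappa_{t+1}(z)$. Likewise $s_t^2\pi_t(z)$ decreases by at least $s_t^2\pi_t(z)\kappa_{t+1}$. Hence, given the first $t$ answers, $\sum_{u\ge t}\alpha_u(z)$ has mean at most $6\pi_t(z)$. Since $A_z^2\le2\sum_t\alpha_t(z)\sum_{u\ge t}\alpha_u(z)$,
$$\sum_z\mathbb EA_z^2\le12\,\mathbb E\Big[\pi^*\sum_zA_z\Big]\le36\ell\,\mathbb E\pi^*.$$
This proves (4).

*Replacing the pool.* Consider the vectors $\Psi(Z)=\sqrt{\omega Q_Z}$ and $\Psi_z=\sqrt{\omega(1-\pi_0(z))Q_{Z-z}}$, indexed by output sequences. Both are zero when $V_0=0$, and $\Psi_z$ depends only on $Z-z$. Moreover,
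$$\|\Psi(Z)-\Psi_z\|_2^2\le2\omega\big(\pi_0(z)^2+d^2(Q_Z,Q_{Z-z})\big).$$
The Efron–Stein inequality, applied coordinatewise, together with (3) and (4) gives $\mathbb E\|\Psi(Z)-\Psi(Z')\|_2^2\le C\sigma$.

Since $\|\Psi\|_2=\sqrt\omega$ and $\mathbb E\omega=1$, we get $\mathbb E(\sqrt\omega-1)^2\le2\mathrm{Var}\sqrt\omega\le C\sigma$. The second claim follows from the triangle inequality and $\|\Psi(Z)-\sqrt{Q_Z}\|_2=|\sqrt\omega-1|$. ∎

#### Step 3: Making the quiet process private

We encode the outputs of $Q_Z$ as at most $k'$ bits. The probability of the next bit is defined at every history, using defaults where needed.

**Lemma B.3.** *For some $J=O(\log^2(k'/\delta))$ there is an interactive $(1,\delta)$-DP algorithm on pools $Z_1,\dots,Z_J$ with the following property. If $\mathbb E\,d^2(Q_Z,Q_{Z'})\le C\sigma$ against an analyst, then on independent pools its transcript is within total variation $O(\sqrt{J\sigma+\delta})$ of that of $Q_Z$ for a random pool $Z$.*

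*Proof.* Take $J$ divisible by $4$. Clip each pool's probability for bit $t$ to $[\delta/k',1-\delta/k']$, and let $\theta_{i,t}$ be its logit. These lie in an interval of length $\Theta=2\ln(k'/\delta)$. Write $p(\theta)=1/(1+e^{-\theta})$ and $\psi(\theta)=\arcsin\sqrt{p(\theta)}$. Differences of $\psi$ are within constant factors of the corresponding Hellinger distances. Define
$$F_t=\frac1{J^2}\sum_{i,j}\min\Big(1,\sum_{u\le t}\big(\psi(\theta_{i,u})-\psi(\theta_{j,u})\big)^2\Big),$$
which has sensitivity at most $2/J$.

Before bit $t$, give $F_t$ to AboveThreshold with $\varepsilon=1/2$ and threshold $1/64$, and abort if it fires. Otherwise output a bit whose logit $\bar\theta_t$ is the mean of the middle $J/2$ logits. Except with probability $\delta/2$, all comparisons are correct up to $1/128$.

*Privacy.* Let $I_u$ be the interval between the order statistics of ranks $J/4$ and $3J/4+1$ at step $u$. Changing one pool moves $\bar\theta_u$ by some $e_u$ with $|e_u|\le2|I_u|/J\le2\Theta/J$.

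Suppose $F_t\le1/32$. Then at most $J^2/32$ ordered pairs reach the cap in $F_t$. For each $u\le t$, at least $J^2/8$ ordered pairs straddle $I_u$. Summing over the uncapped pairs gives $\sum_{u\le t}|\psi(I_u)|^2\le1$.

Let $v_u=p(\bar\theta_u)(1-p(\bar\theta_u))$. The logarithm of $\psi'=\frac12\sqrt{p(1-p)}$ is $\frac12$-Lipschitz, so $|\psi(I_u)|\ge c\sqrt{v_u}\,|I_u|/\Theta$. Therefore
$$\sum_{u\le t}v_ue_u^2\le C\Theta^2/J^2.$$

Put $\lambda=J/(2\Theta)\ge1$, so $\lambda|e_u|\le1$. A second-order expansion of $\ln(1+e^\theta)$ shows that the log-likelihood ratio of bit $u$ has conditional moment generating function at most $\exp(C\lambda^2v_ue_u^2)$ at $\lambda$. Hence its sum over the steps with $F_u\le1/32$ exceeds $1/2$ with probability at most $e^{C-\lambda/2}\le\delta/2$. Except with probability $\delta/2$, no other bit is output.

The probability of a transcript is the product of its bit probabilities and the probability of the AboveThreshold outcomes. The latter changes by a factor of at most $e^{1/2}$. So the likelihood ratio is at most $e$ outside an event of probability $\delta$.

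*Closeness.* Clipping changes $Q_{Z_1}$ by total variation at most $\delta$, and does not increase one-step distances. Let $\Delta=\sum_{i,t}(\psi(\theta_{i,t})-\psi(\theta_{1,t}))^2$. By Lemma A.5, $\mathbb E\min(1,\Delta)=O(J\sigma+\delta)$ under the clipped $Q_{Z_1}$. The logit $\bar\theta_t$ lies between the extreme logits. So Lemma A.5 shows that the algorithm without aborts is within $O(\sqrt{J\sigma+\delta})$ of the clipped $Q_{Z_1}$. Since $F_t\le C\Delta$, the same bound holds for the probability of aborting. ∎

#### Step 4: The construction

Fix the analyst's coins. Given a record and two pools, define an auxiliary experiment $\mathsf E(Z,Z')$.

1. Draw $Y\subseteq Z$ in proportion to $w_0$. Draw the free points as a replica from $Y$. Start a test with the rest of $Y$ as decoys, treating its initial check as silent.
2. On each query, decide whether to STOP by the rule of $Q_{Z'}$ at the current visible history. In either case pass the query to $H$, whose answer enters the record and is checked if the test is still running.
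3. If there is no STOP and no alarm has rung, including on this query, show the answer of $H$. If there is no STOP and an alarm has rung, show an answer drawn by the rule of $Q_{Z'}$.
4. After STOP, or after the last query, call off the test if it is still running. Then run a uniformly random number in $\{0,\dots,U-1\}$ of *empty* tests, each with fresh decoys and only its initial check.

The *visible sequence* consists of the shown answers and STOP. The *outcome* is the visible sequence together with the new record.

Consider $\mathsf E(Z,Z)$. Given $t$ shown answers and no alarm, $Y$ has law proportional to $w_t$. It follows that the visible sequence has law $Q_Z$. It also follows that, given the visible sequence, the probability of no alarm through query $t$ is $s_t$.

Call an answer *bad* if its error exceeds $\tau+3\gamma$. We have $s_t\ge1/2$ at the last shown answer. At a STOP with $\Gamma_t\ge1/4$ we have $s_t\le e^{-1/4}<4/5$. Hence in $\mathsf E(Z,Z)$,
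$$\Pr[\text{a shown answer is bad}]\le2\Pr[H\text{ gives a bad answer}],\qquad\Pr[\text{STOP}]\le5\Pr[\text{alarm}]+k\zeta.\tag{5}$$

**The heuristic $H^*$.** It starts with the empty record and runs for at most $R$ *epochs*, each with its own $J$ private pools. In an epoch it answers by the algorithm of Lemma B.3 until STOP. It then requests a batch consisting of a pool $Z$ and $UK$ decoys. It draws the new record from its conditional law in $\mathsf E(Z,Z)$, given the queries and the visible sequence. It answers the pending query with the answer in that record.

It aborts if the private algorithm aborts, if the conditioning is impossible, or if it runs out of epochs. None of these operations uses $\mathcal D$ or $\mathcal W$. Each private point is used in one invocation of Lemma B.3, so $H^*$ is split-private.

**An ideal run.** Now take a genuine monitored run with a single sample $S\sim\mathcal D^n$. In each of at most $R$ epochs, the driver starts a test, draws an independent $Z'\sim\mathcal D^N$, and follows items 2–4 above.

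After STOP, the driver shows the analyst the answer of $H$ to the pending query. It also shows a simulated batch, drawn from the conditional law that the real batch has given the epoch's starting state and outcome. If that law is undefined, the choice is arbitrary. The driver can do this because it knows $\mathcal D$. It forwards the analyst's queries in order, so it is confined to $\mathcal W$, and Lemma B.1 applies.

**Comparing one epoch.** Fix the record and the analyst's view at the start of an ideal epoch, and suppose $\chi\le1/2$. By Lemma B.2, pools with $V_0=0$ have probability $O(\sigma)$, and we absorb them in the error terms. We compare outcomes in four moves.

- Given that its initial check is silent, the ideal epoch is exactly $\mathsf E(Z,Z')$ with $Z\sim\omega\cdot\mathcal D^N$. Indeed, in both cases $Y$ has density proportional to $w_0$ relative to $\mathcal D^\ell$. The conditioning costs $\chi$.
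- Replacing this law of $Z$ by $\mathcal D^N$ costs $O(\sqrt\sigma)$, by Lemma B.2.
- The experiments $\mathsf E(Z,Z)$ and $\mathsf E(Z,Z')$ differ only in steps taken from $Q_Z$ or $Q_{Z'}$. In the former, the visible sequence has law $Q_Z$. Using both directions of Lemma A.5, their squared Hellinger distance is at most $Cd^2(Q_Z,Q_{Z'})$. This move costs $O(\sqrt\sigma)$.
- The real epoch differs from $\mathsf E(Z,Z)$ only in the law of the visible sequence given $Z$. By Lemmas B.2 and B.3, this costs $O(\sqrt{J\sigma+\delta})$.

So the outcomes of the ideal epoch, the real epoch and $\mathsf E(Z,Z)$ are pairwise within total variation
$$\varepsilon=2\chi+C\sqrt{J\sigma+\delta}.$$
This bound is trivially true when $\chi>1/2$. Including the batch does not increase the distance between the ideal and real epochs.

**Summing over epochs.** In the first epoch the initial exposure is $n/(K+n)\le1/4$, so $\chi\le\zeta$. For a later epoch, imagine running all $U$ empty tests at the end of the preceding one. Because the actual number of empty tests is uniform, $\mathbb E\chi$ is $1/U$ times the expected number of alarms among these $U$ tests. Here $\chi$ counts as zero if the epoch is not reached. By Lemma B.1, $\mathbb E\chi\le(16n+1)/U$.

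The errors $\varepsilon$ therefore have expected sum $O(\eta)$ along the ideal run. In particular, the real and ideal runs are within total variation $O(\eta)$. Also, (5) holds in each ideal epoch up to an additive $6\varepsilon$.

By the second inequality in (5) and Lemma B.1, the expected number of STOPs in the ideal run is $O(n)$. So all $R$ epochs end in STOP with probability $O(n/R)=O(\eta)$.

Apply the first inequality in (5) to the epochs that start before $H$ has given a bad answer. The events that $H$ gives its first bad answer in a given epoch are disjoint. Hence a bad answer is shown in one of these epochs with probability at most $2\beta+O(\eta)$. Any other bad output requires a bad answer of $H$, which has probability at most $\beta+O(\eta)$. The total failure probability is $3\beta+O(\eta)$. ∎

### B.3 Proof of Theorem 3.3

Let each $H_j^*$ have private sample size $h$ and request at most $R$ batches. Choose $\delta$ so that $h(m+1)\delta\le\eta$. Since $h$ is polylogarithmic in $1/\delta$, this is possible with $\log(1/\delta)=O(\log(mnk/(\gamma\eta)))$. Let
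$$|X_g|=M=\big\lceil Ch^2\sqrt{m\log(1/\delta)}/\eta\big\rceil.$$

*Sample size and coverage.* The tolerance $\rho$ takes $O(1/\gamma)$ values. For each value there are at most $m$ rejections. There are also at most $R$ batches, because the last index to remain in $I$ receives all of them. With Fact A.2, the three parts of the data have the stated total size. Every nontrivial interval is centered at an accepted guess, so Fact A.2 gives simultaneous coverage $1-\eta$.

*Widths.* Suppose $H_{j^*}$ $(\tau,\beta)$-handles a workload to which the analyst is confined. By Fact A.3, the other converted heuristics are jointly $(\eta/h,\eta/h)$-DP in $X_g$.

Condition on the data and on the $h$ positions given to $H^*_{j^*}$. In the copy of $X_g$ read by the other heuristics, replace those entries one at a time by independent draws from $\mathcal D$. Regard the rest of the system, including $H^*_{j^*}$ with its original sample, as the party interacting with them. Each replacement changes that party's view by total variation at most $2\eta/h$, for a total of $2\eta$.

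After the replacements, everything outside $H^*_{j^*}$ learns about its private sample only through its outputs. Each batch it receives is fresh when delivered. The rest of the system is therefore a confined analyst of the kind allowed in Theorem 3.2. So in the original system, with probability $1-3\beta-O(\eta)$, $H^*_{j^*}$ does not abort and all its guesses have error at most $\tau+\gamma$.

On this event, if the checker is correct, $j^*$ is never removed once $\rho\ge\tau+\gamma$. Thus $\rho\le\tau+2\gamma$ throughout, and every width is at most $\tau+3\gamma$. Rescaling $\gamma$ and $\eta$ completes the proof. ∎
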